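\documentclass[12pt]{article}
\begin{document}
\title{{\bf Fixed Points of Highly Symmetric Hopfield Networks
(a short proof)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
We consider a Hopfield network of $n$ neurons, without thresholds or
self-connections, trained by the Hebb rule on $p$ copies of the vector
$(1,\ldots,1)$, the $l$th copy having $1-x$ in place $l$. Litinsky's theorem
lists the fixed points of this network for every real $x$. We give a short
self-contained proof. For $p<n$ and $x>p/2$ it reduces the theorem to rounding
one increasing function of $x$. In one degenerate case the last transformation
of the original statement turns out to lie at $x=+\infty$.
\end{abstract}

We study a network of $n\ge2$ neurons that memorizes the rows of the
$(p\times n)$-matrix
$${\bf S}=\left(\begin{array}{ccccccc}
1-x&1&\ldots&1&1&\ldots&1\\
1&1-x&\ldots&1&1&\ldots&1\\
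\vdots&\vdots&\ddots&\vdots&\vdots&&\vdots\\
1&1&\ldots&1-x&1&\ldots&1\end{array}\right).$$
Each row is a copy of the {\it standard} $\vec\varepsilon(n)=(1,\ldots,1)$
with one coordinate distorted by the real number $x$. We assume $1\le p<n$ and
put $q=n-p$. The easy case $p=n$ is treated after the proof.

The Hebb rule sets $J_{ii}=0$, and for $i\ne j$ it takes $J_{ij}$ to be the
scalar product of columns $i$ and $j$ of $\bf S$. Thus $J_{ij}$ equals $p-2x$,
$p-x$ or $p$ according as two, one or none of the indices $i,j$ are at most
$p$. In a {\it configuration} $\vec\sigma\in\{\pm1\}^n$ the neuron $i$ is
{\it stable} if
$$\sigma_ih_i\ge0,\qquad\mbox{where}\quad h_i=\sum_{j=1}^nJ_{ij}\sigma_j$$
is its local field. (So a neuron in zero field keeps its state.) A
{\it fixed point} is a configuration in which every neuron is stable. Fixed
points come in pairs $\pm\vec\sigma$, and we list those with $\sigma_n=1$.

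The question is this: {\it given the distortion $x$, which configurations are
fixed points?}

Litinsky announced the answer in [1] and published his proof in [2]; see also
the survey [3]. That proof, the only one we know of, takes from [4] the fact
that a fixed point has the form
$$\vec\sigma=(\sigma_1,\ldots,\sigma_p,1,\ldots,1).\eqno(1)$$
The vectors (1) with exactly $k$ negative coordinates make up the {\it class}
$\Sigma^{(k)}$, $0\le k\le p$. In [2] the energy is evaluated on each class,
which gives $p+1$ straight lines in the variable $x$, and an appendix is
devoted to their relative position. (We rely here on the main text of [2] and
have not seen that appendix.)

The envelope of these lines by itself identifies only the global minimum of the
energy, whereas the theorem concerns all local minima. The proof below uses no
energy and never compares two classes. It solves the stability inequalities
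directly, so that the listed fixed points and the absence of any others are
obtained together. The form (1) is proved on the way.

\vskip 2mm
{\bf Theorem} (Litinsky). {\it Let $1\le p<n$, and let $K$ be the largest
integer such that $K\le p$ and $K<\frac{n+p+2}4$. Put $x_0=-\infty$,
$x_{K+1}=+\infty$ and
$$x_k=p\,\frac{n-(2k-1)}{n+p-2(2k-1)},\qquad k=1,\ldots,K.\eqno(2)$$
Then $x_1<\ldots<x_K$, and a configuration with $\sigma_n=1$ is a fixed point
if and only if it lies in a class $\Sigma^{(k)}$ with $0\le k\le K$ and
$x_k\le x\le x_{k+1}$.

If $\frac{p-1}{n-1}<\frac13$, then $K=p$. Otherwise $K$ is the integer part
$\left[\frac{n+p+2}4\right]$, except that it is one less when $4$ divides
$n+p+2$.}

\vskip 2mm
{\bf Proof.} For $j>p$ the columns $j$ and $n$ of $\bf S$ coincide, so
$h_j=h_n+p(1-\sigma_j)$. At a fixed point $h_n\ge0$, and $\sigma_j=-1$ would
give $h_j>0$, making neuron $j$ unstable. Hence every fixed point has the form
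(1). For $\vec\sigma\in\Sigma^{(k)}$ put $a=\sigma_1+\ldots+\sigma_p=p-2k$. The
fields are
$$h_i=(p-2x)(a-\sigma_i)+(p-x)q\qquad(i\le p),\eqno(3)$$
$$h_j=(p-x)a+p(q-1)\qquad(j>p).\eqno(4)$$

{\it Let $x\le p/2$.} All $J_{ij}$ are nonnegative, so the standard is a fixed
point. Any other fixed point has $\sigma_i=-1$ for some $i\le p$, and then
$h_i\le0$ and $h_n\ge0$ give
$$0<(p-x)q\le(p-2x)(-a),\qquad (p-x)(-a)<pq.$$
The first of these forces $-a>0$. Multiplying the two and cancelling $-aq$, we
get $(p-x)^2<p(p-2x)$, that is, $x^2<0$. So the set of fixed points is
$\Sigma^{(0)}$.

{\it Let $x>p/2$.} Substituting $p-x=\frac p2-\frac12(2x-p)$ and $a=p-2k$ in
(3), we obtain
$$h_i=2(2x-p)\left(k+\frac{\sigma_i}2-\kappa(x)\right),\qquad
\kappa(x)=\frac{n+p}4-\frac{pq}{4(2x-p)}.$$
Among the first $p$ neurons, the negative ones (present when $k>0$) are
therefore stable exactly when $\kappa(x)\ge k-\frac12$, and the positive ones
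(present when $k<p$) exactly when $\kappa(x)\le k+\frac12$. In other words, the
first $p$ neurons are all stable if and only if
$$k\ \mbox{\it is an element of}\ \{0,1,\ldots,p\}\
\mbox{\it nearest to}\ \kappa(x).\eqno(5)$$
The other neurons are then stable too. Indeed, by (4) it is enough to show that
$(p-x)a\ge0$. If $a\ne0$, choose $i\le p$ with $\sigma_i$ of the same sign as
$a$. By (3), the stability of this neuron reads
$$(p-x)q\,\sigma_i\ge(2x-p)(|a|-1),$$
and the right side is nonnegative, as required. Thus (5) describes all the
fixed points.

On $(p/2,\infty)$ the function $\kappa$ is strictly increasing, with range
$(-\infty,\frac{n+p}4)$. So the nearest element in (5) starts at $0$ and passes
from $k-1$ to $k$ where $\kappa(x)=k-\frac12$, both being nearest at that
point. For $1\le k\le p$ this equation is solvable exactly when
$k<\frac{n+p+2}4$, that is, when $k\le K$, and its solution is (2). Finally,
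$p<\frac{n+p+2}4$ is the same as $\frac{p-1}{n-1}<\frac13$, which gives the
stated values of $K$. \hfill\rule{2mm}{2mm}

\vskip 2mm
The exception at the end of the Theorem is not mentioned in [1], but it is
necessary. For $k=\frac{n+p+2}4$ the denominator in (2) vanishes, and the last
transformation of [1] has to be understood as taking place at $x=+\infty$. For
example, if $n=6$ and $p=4$, then by (3) a negative neuron of a vector from
$\Sigma^{(3)}$ has field $4$ for every $x$, so this class is never reached. The
Theorem also covers the value $\frac{p-1}{n-1}=\frac13$, which [1] leaves out;
there $K=p-1$.

For $p=n$ we drop the normalization $\sigma_n=1$. Now (3) gives
$\sigma_ih_i=(n-2x)(\sigma_ia-1)$ for all $i$. When $x<n/2$, stability means
that $\sigma_ia\ge1$ for all $i$, and the fixed points are
$\pm\vec\varepsilon(n)$. When $x>n/2$, it means that $|a|\le1$, and the fixed
points are, up to sign, the class with number
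$\left[\frac{n+1}2\right]=\left[\frac{n+p+2}4\right]$. When $x=n/2$, every
configuration is fixed. So all the transformations merge at $x=n/2$, as stated
in [2].

In Ising terms, (5) is the familiar staircase of an infinite-range
antiferromagnet in a uniform field, the field being supplied here by the last
$q$ spins. The function $\kappa$ inverts the expression for $x_k$ in Eq.~(9) of
[2], and the ground state of the corresponding $p$-neuron network with
thresholds was studied in [5]. The extension to a real standard $\vec u$,
mentioned in [1] after the theorem, is not considered here.

\vskip 3mm
\noindent[1] L.B.Litinsky. Highly symmetric neural networks of Hopfield type
(exact results). arXiv:cond-mat/9804165 (1998)

\noindent[2] L.B.Litinskii. High-symmetry Hopfield-type neural networks. Theor.
and Math. Phys. {\bf 118}, 107 (1999). We refer to the version
arXiv:cond-mat/9906197, entitled Fixed points of Hopfield type neural networks

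\noindent[3] L.B.Litinskii. Some rigorous results for the Hopfield model.
arXiv:cond-mat/0110364 (2001)

\noindent[4] L.B.Litinskii. Direct calculation of the stable points of a neural
network. Theor. and Math. Phys. {\bf 101}, 1492 (1994)

\noindent[5] L.Litinskii, M.Malsagov. Multiplicative neural network with
thresholds. Conference paper, SciTePress (2013)
\end{document}
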